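\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cls}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{An Asymmetry Index Governs Uniform Stability of the One-Step Optimal Estimator for Large-Scale Interconnected Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each subsystem of a linear interconnected system corrects its prediction with the one-step optimal gain, using only the measurements that reach it on time. We ask which delay patterns, i.i.d.\ in time but otherwise arbitrary, make this estimator uniformly stable. The plants have uncorrelated local noises. Their couplings, measurement matrices, noise covariances and inverse noise covariances, and their centralized Kalman covariance, are bounded by a number $b$. The graph, the subsystem dimensions and the initial covariance are unrestricted. The answer is given by an index $\alpha$, the value of a semidefinite program that measures how differently neighbors are informed. If $\alpha$ is below a threshold depending only on $b$, the expected error covariance is bounded, and its trace eventually exceeds that of the Kalman filter by $O(\alpha)$ per measurement. If $\alpha>4/(b-1)$, no bound linear in the initial covariance holds over the class. With independent links between all $n$ subsystems and $b>49$, such a bound therefore tolerates delay probabilities of order $1/n$ and no more. With a common random reception radius, $\alpha$ is at most twice the probability of the most likely radius, whatever $n$ is. In contrast, every fixed radius of at least two lets the estimator diverge on a stable ring plant from a suitable initial covariance.
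\end{abstract}

\begin{IEEEkeywords}
Large-scale systems, asymmetric information, random delay, critical probability, localized Kalman filter.
\end{IEEEkeywords}

\section{Introduction}
State estimation in power grids, vehicle formations and weather models involves many coupled subsystems, each of which can use only part of the current data. A natural rule lets every subsystem make the best linear correction that its own data permit. The rule is known as the one-step method in distributed filtering \cite{viegas}, and it underlies domain localization in data assimilation \cite{hm,ott}.

When all corrections use the same data, the rule is the Kalman filter. Its covariance map is monotone and concave, which leads to the critical loss probability of \cite{sinopoli}. Wang, Xiong, Yang and Su \cite{wang} considered two subsystems whose data differ because of random delays. They derived the one-step optimal gain and studied the boundedness of the expected error covariance (EEC). For $n$ subsystems on a random communication graph they anticipated a critical surface in the link probabilities, and left open how to bound it \cite[Remark~3]{wang}.

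For large networks, two kinds of results are close to ours. In the dual control problem, truncating the centralized optimal gain at a large radius is near-optimal on graphs of subexponential growth \cite{shin}. That gain is fixed in advance. The one-step gain instead responds to the estimator's own covariance, which may be large and correlated over long distances. Localized ensemble filters share this feedback. Their analysis in \cite{tong} assumes that the covariance stays localized, and verifies the assumption for weak interactions and sparse observations. Time-uniform accuracy is proved in \cite{cheng} for weakly interacting subsystems. Both works also treat sampling error, which we do not consider.

This paper treats strongly coupled, time-varying plants on any graph, under any law of the reception pattern. We introduce an asymmetry index $\alpha$ of that law and prove three results.
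\begin{enumerate}
\item For plants whose parameters and Kalman covariance are bounded by $b$ (Definition~\ref{def:class}), $\alpha\le\alpha_0(b)$ implies stability from every initial covariance and near-Kalman accuracy. The constants do not depend on the size of the system (Theorem~\ref{thm:suff}).
\item If $\alpha>4/(b-1)$, the error admits no bound that is linear in the initial covariance and uniform over this class (Theorem~\ref{thm:nec}).
\item If a certain pattern of links among three subsystems and their neighbors has positive probability, one stable plant with subsystems of bounded dimension has an unbounded EEC for some initial covariance (Theorem~\ref{thm:div}).
\end{enumerate}
For independent links, the first two results bound the critical surface of the class from both sides. They also show that randomness can help: a reception radius spread over enough values stabilizes the estimator for the whole class, although no fixed radius does so on all graphs when $b$ is large.

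\textit{\textbf{Notations:}} $\E$ and $\Pr$ refer to the delays only. For fixed delay outcomes, the scalar linear functions of the initial state and the noises lie in a Hilbert space $H$, with covariance as inner product. A vector $z$ with entries in $H$ has covariance $\cov(z)$ and norm $\|z\|=(\tr\cov z)^{1/2}$. Operators on $H$ act on it entrywise. Matrices carry the spectral norm, and $M^{ij}$ is the block of $M$ for subsystems $i,j$. The letter $c$ denotes constants that depend only on $b$ and may change between occurrences.

\section{Problem Statement}
Let $\G$ be a connected graph on $\{1,\dots,n\}$, $n\ge2$, with adjacency $i\sim j$, distance $d(i,j)$ and closed balls $B(i,r)$. Subsystem $i$ has state $x_t^i\in\mathbb R^{n_i}$ and measurement $y_t^i\in\mathbb R^{m_i}$:
\begin{equation}
x_{t+1}^i=\sum_{j\in B(i,1)}A_t^{ij}x_t^j+\omega_t^i\quad(t\ge0),\qquad
y_t^i=C_t^ix_t^i+\upsilon_t^i\quad(t\ge1).
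\end{equation}
The vectors $x_0$, $\omega_t^i$, $\upsilon_t^i$ have zero mean and are mutually uncorrelated. Thus $C_t$, $W_t=\cov(\omega_t)$ and $V_t=\cov(\upsilon_t)$ are block diagonal, while $\Sigma_0=\cov(x_0)$ is arbitrary.

The \emph{reception set} $S_t^i$ consists of the subsystems whose measurements reach $i$ at time $t$ without delay. Late measurements are dropped.

\begin{assumption}
Always $i\in S_t^i$. The arrays $(S_t^1,\dots,S_t^n)$ are i.i.d.\ in $t$ and independent of the initial state and the noises. Their law is otherwise arbitrary.
\end{assumption}

Starting from $\hat x_0=0$, the estimator is
\begin{equation}\label{eq:est}
\hat x_t^-=A_{t-1}\hat x_{t-1},\qquad
\phi_t=y_t-C_t\hat x_t^-,\qquad
\hat x_t^i=\hat x_t^{-,i}+\sum_{j\in S_t^i}L_t^{ij}\phi_t^j .
\end{equation}
As in \cite{wang}, past estimates and delay outcomes are shared. Write $e_t=x_t-\hat x_t$, $e_t^-=x_t-\hat x_t^-$, $P_t=\cov(e_t)$ and $P_t^-=\cov(e_t^-)$. The EEC is $\E P_t$.

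Our benchmark is the centralized Kalman filter that receives every measurement and is also told $x_0$. Its error, covariance and gain are $e_t^*$, $P_t^*$ and $L_t^*$, with $e_0^*=0$. The covariance of the ordinary Kalman filter lies between $P_t^*$ and $P_t$.

\begin{definition}\label{def:class}
For $b>1$, the class $\cls(\G,b)$ consists of the plants, with any dimensions $n_i,m_i$, such that for all $t$ and $i$
\[
\sum_j\|A_t^{ij}\|\le b,\quad \sum_j\|A_t^{ji}\|\le b,\quad \|C_t\|\le b,\quad
b^{-1}I\preceq W_t,V_t\preceq bI,\quad P_t^*\preceq bI .
\]
\end{definition}

The last condition is a detectability requirement on the whole system. Individual subsystems may be unstable and unmeasured, and the couplings need not be small.

\section{One-step optimal estimator}
Let $\Pi_{t,S}$ be the orthogonal projection of $H$ onto the span of the entries of $\phi_t^j$, $j\in S$. For a vector $z$ whose entries are assigned to subsystems, put
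\[
(Q_tz)^i=(I-\Pi_{t,S_t^i})z^i .
\]
Then $Q_t$ is an orthogonal projection. It commutes with block diagonal matrices, and $Q_t\phi_t=0$.

\begin{proposition}\label{prop:gain}
Given $P_t^-$ and the reception sets, the gain in \eqref{eq:est} that minimizes $\tr P_t$ is
\begin{equation}\label{eq:gain}
[L_t^{ij}]_{j\in S}=[P_t^-C_t\T]^{i,S}\big([C_tP_t^-C_t\T+V_t]^{S,S}\big)^{-1},\qquad S=S_t^i .
\end{equation}
With this gain, $e_t=Q_te_t^-$.
\end{proposition}
\begin{IEEEproof}
In $\tr P_t=\sum_i\|e_t^{-,i}-\sum_{j\in S_t^i}L_t^{ij}\phi_t^j\|^2$, each term is a separate least-squares problem. Formula \eqref{eq:gain} solves its normal equations.
\end{IEEEproof}

We use \eqref{eq:gain} throughout. For $n=2$ it is the trace-minimizing gain of \cite{wang}.

\begin{remark}
The gain does not minimize $P_t$ in the semidefinite order. Take two scalar subsystems with correlated prediction errors, $C^1=1$, $C^2=0$ and no communication. The update changes $P^{12}$ and leaves $P^{22}$ unchanged, so $P_t\not\preceq P_t^-$, although the zero gain gives $P_t=P_t^-$. The comparison arguments of \cite{sinopoli}, which are also used in \cite{wang}, need minimality in that order. We use none of them.
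\end{remark}

\section{Uniform boundedness of the expected error covariance}
We measure the worst case over the class by
\begin{equation}
\Gamma_b=\sup\frac{\E\tr P_t}{\tr\Sigma_0+\sum_i(n_i+m_i)},
\end{equation}
the supremum being over all plants in $\cls(\G,b)$, all $\Sigma_0$ and all $t$. The estimator is \emph{uniformly stable} on the class if $\Gamma_b<\infty$.

\begin{definition}
A unit vector $z$ and vectors $z_S$, $S\subseteq\{1,\dots,n\}$, in a Euclidean space form a \emph{consistent family} if $\langle z_S,z-z_U\rangle=0$ whenever $S\subseteq U$. The \emph{asymmetry index} is
\begin{equation}
\alpha=\max_{i\sim j}\ \max_{\text{consistent families}}\ \E\|z_{S_t^i}-z_{S_t^j}\|^2 .
\end{equation}
\end{definition}

The best linear estimates $z_S=\Pi_{t,S}z$ of a variable $z$ of unit variance are consistent. So $\alpha$ bounds the mean square disagreement of two neighbors about any such variable that is chosen before the delays are drawn. It depends on $\G$ and the law of the delays, and not on the plant. The inner maximum is a semidefinite program in the Gram matrix of the family. The program may be large, but its value is easy to estimate in the main cases.

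\begin{proposition}\label{prop:index}
Let $p_{\ne}=\max_{i\sim j}\Pr(S_t^i\ne S_t^j)$.
\begin{enumerate}
\item Always $\alpha\le p_{\ne}$. If neighbors have independent reception sets, then $\alpha\ge p_{\ne}/6$.
\item Let $S_t^i=B(i,\kappa_t)$ for a common random integer $\kappa_t\ge0$, and put $\pi=\max_r\Pr(\kappa_t=r)$. Then $\alpha\le2\pi$. If $\kappa_t$ is always less than the diameter of $\G$, then $\alpha\ge\pi$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{app:index}.
\end{IEEEproof}

Three lemmas prepare the main result. Put $\delta_t=e_t-e_t^*$ and $F_t=(I-L_t^*C_t)A_{t-1}$.

\begin{lemma}\label{lem:rec}
We have $P_t=P_t^*+\cov(\delta_t)$, where $\delta_0=x_0$ and
\begin{equation}\label{eq:rec}
\delta_t=Q_tF_t\delta_{t-1}+Q_tL_t^*\phi_t .
\end{equation}
\end{lemma}

Fix $t$ and the reception sets before time $t$, and let $\E_t$ average over those at time $t$. For a fixed matrix $M$ whose rows and columns are assigned to subsystems, define
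\[
\chi(M)=\sup_{\|z\|=1}\big(\E_t\|(MQ_t-Q_tM)z\|^2\big)^{1/2}.
\]
The vector $z$ may not depend on the reception sets at time $t$. For this reason $\chi(M)$ can be small even when every realization of the commutator has large norm.

\begin{lemma}\label{lem:comm}
The function $\chi$ is a seminorm that vanishes on block diagonal matrices, and
\[
\chi(MN)\le\|M\|\chi(N)+\chi(M)\|N\|,\quad
\chi(M^{-1})\le\|M^{-1}\|^2\chi(M),\quad
\chi(M\oplus N)\le\max\{\chi(M),\chi(N)\}.
\]
If $M^{ij}=0$ for $d(i,j)>1$, and the array $(\|M^{ij}\|)$ has row and column sums at most $g$, then $\chi(M)\le g\sqrt\alpha$.
\end{lemma}

Let $\mathbf R$ be the matrix of the map $(x_1,\dots,x_t)\mapsto(x_1,x_2-A_1x_1,\dots,x_t-A_{t-1}x_{t-1})$. Put $\mathbf W=\bigoplus_{s=0}^{t-1}W_s$, $\mathbf C=\bigoplus_{s=1}^tC_s$ and $\mathbf V=\bigoplus_{s=1}^tV_s$. The information matrix of the trajectory is
\begin{equation}\label{eq:J}
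J=\mathbf R\T\mathbf W^{-1}\mathbf R+\mathbf C\T\mathbf V^{-1}\mathbf C .
\end{equation}

\begin{lemma}\label{lem:kal}
There are $c_1>1$ and $\vartheta\in(0,1)$, depending only on $b$, such that every plant in $\cls(\G,b)$ satisfies $c_1^{-1}I\preceq J\preceq c_1I$ and $P_t^*\succeq c_1^{-1}I$ for $t\ge1$, and
\begin{equation}\label{eq:lyap}
F_t\T(P_t^*)^{-1}F_t\preceq\vartheta\,(P_{t-1}^*)^{-1},\qquad t\ge2 .
\end{equation}
The last diagonal block in time of $J^{-1}$ is $P_t^*$.
\end{lemma}
\begin{IEEEproof}
Lemmas~\ref{lem:rec}--\ref{lem:kal} are proved in Appendix~\ref{app:lem}.
\end{IEEEproof}

By \eqref{eq:lyap}, $F_t$ contracts the norm defined by $(P_t^*)^{-1}$. Lemma~\ref{lem:comm} and \eqref{eq:J} show that $Q_t$ almost commutes with this matrix on average when $\alpha$ is small. A projection with that property can expand the norm only slightly on average, which gives the following theorem.

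\begin{theorem}\label{thm:suff}
For each $b>1$ there are $\alpha_0,\beta,\theta\in(0,1)$ and $c<\infty$, depending only on $b$, with the following property. Suppose that $\alpha\le\alpha_0$ and the plant is in $\cls(\G,b)$. Let $w_i>0$ be weights with $w_i\le(1+\beta)w_j$ for $i\sim j$. Then, for every $\Sigma_0$ and $t\ge0$,
\begin{equation}\label{eq:main}
0\le\sum_iw_i\,\E\tr(P_t-P_t^*)^{ii}\le c\,\theta^t\sum_iw_i\tr\Sigma_0^{ii}+c\,\eta\sum_iw_im_i ,
\end{equation}
where
\[
\eta=\min\Big\{\alpha,\ \inf_{K\ge0}\big(\varepsilon_K+\theta^K\big)\Big\},\qquad
\varepsilon_K=\max_i\Pr\big(B(i,K)\not\subseteq S_t^i\big).
\]
In particular, $w_i\equiv1$ gives $\Gamma_b\le b+c$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:suff}.
\end{IEEEproof}

\begin{corollary}\label{cor:node}
Suppose in addition that $|B(i,r)|\le\nu(1+r)^\nu$ for all $i,r$. Then every subsystem satisfies
\[
\E\tr(P_t-P_t^*)^{ii}\le c'\big(\theta^t\max_j\tr\Sigma_0^{jj}+\eta\max_jm_j\big),
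\]
where $c'$ depends only on $b$ and $\nu$.
\end{corollary}
\begin{IEEEproof}
Take $w_j=(1+\beta)^{-d(i,j)}$. These weights have a sum bounded in terms of $b$ and $\nu$, and every term on the left of \eqref{eq:main} is nonnegative.
\end{IEEEproof}

\begin{remark}
The proof uses only the conditional law of the reception sets given their past. Theorem~\ref{thm:suff} thus holds for dependent delays as well, provided $\alpha$ and $\varepsilon_K$ bound the corresponding quantities of every such conditional law.
\end{remark}

The next theorem shows that a small index is also necessary.

\begin{theorem}\label{thm:nec}
For every graph and every law of the reception sets, $\alpha>4/(b-1)$ implies $\Gamma_b=\infty$. This remains true if the supremum is restricted to time-invariant plants with nilpotent $A$, $W=I$, $V=I$ and $\Sigma_0\succ0$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:nec}.
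\end{IEEEproof}

\begin{corollary}\label{cor:iff}
For a sequence of graphs and reception laws, the following are equivalent.
\begin{enumerate}
\item The indices $\alpha$ tend to zero.
\item For every $b$, $\Gamma_b$ is finite from some member of the sequence on.
\end{enumerate}
In that case $\limsup_t\E\tr(P_t-P_t^*)/\sum_im_i$ tends to zero along the sequence, uniformly over each class and over $\Sigma_0$.
\end{corollary}
\begin{IEEEproof}
If $\alpha\to0$, apply Theorem~\ref{thm:suff}. If $\alpha\ge\epsilon>0$ infinitely often, apply Theorem~\ref{thm:nec} with $b>1+4/\epsilon$.
\end{IEEEproof}

Theorem~\ref{thm:nec} concerns the class as a whole. Its proof produces arbitrarily large transients with subsystems of growing dimension, and does not produce a single diverging plant. The following condition does.

\begin{theorem}\label{thm:div}
Let $h_0,h_1,h_2$ be distinct subsystems. For $q\ne r$ in $\{0,1,2\}$, let $g_{qr}$ be a neighbor of $h_q$. Suppose that the event
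\begin{equation}\label{eq:pattern}
h_r\in S_t^{h_q}\quad\text{and}\quad h_r\notin S_t^{g_{qr}}\qquad\text{for all }q\ne r
\end{equation}
has probability at least $p>0$. Then there are a time-invariant plant in $\cls(\G,c_0p^{-2})$ and $\Sigma_0\succ0$ such that $\E\tr P_{2r}\ge4^r$ for all $r\ge1$. Here $c_0$ is an absolute constant, $A$ is nilpotent, $W=I$, $V=I$, $n_i\le36$ and $m_i\le6$.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:div}.
\end{IEEEproof}

For the plants in Theorems~\ref{thm:nec} and~\ref{thm:div}, ignoring all measurements would give a stable estimator. Both constructions use large initial errors that are correlated between subsystems. They make no claim about initial covariances close to that of the Kalman filter.

\section{Applications to Delay Models}
\textbf{\textit{Case 1 (independent links):}} This is the model of \cite[Remark~3]{wang}. The link from $k$ to $i$ is delayed with probability $\lambda_{ik}$, independently of the other links. We set $\lambda_{ii}=0$, and $\lambda_{ik}=1$ for an absent link. The largest expected number of measurements received by exactly one of two neighbors is
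\[
\Delta=\max_{i\sim j}\sum_k\big[\lambda_{ik}(1-\lambda_{jk})+\lambda_{jk}(1-\lambda_{ik})\big].
\]
Independence gives $\frac12\min\{1,\Delta\}\le1-e^{-\Delta}\le p_{\ne}\le\Delta$. Hence $\frac1{12}\min\{1,\Delta\}\le\alpha\le\Delta$ by Proposition~\ref{prop:index}. For $b>49$ we obtain
\begin{equation}
\Delta\le\alpha_0(b)\ \Longrightarrow\ \Gamma_b<\infty,\qquad\qquad
\Delta>\frac{48}{b-1}\ \Longrightarrow\ \Gamma_b=\infty .
\end{equation}
The critical surface for uniform stability lies between two level sets of $\Delta$, at levels that do not depend on the network. If every pair is linked and has delay probability $\lambda$, then $\Delta=2\lambda+2(n-2)\lambda(1-\lambda)$, and the tolerable $\lambda$ has exact order $1/n$.

Limiting the range of the links does not remove the difficulty. Let the delay probability be a function $\lambda(d)$ of distance, with $\lambda(\kappa)\le\frac12\le\lambda(\kappa+1)$ for some $\kappa\ge2$. On the ring with $3\kappa$ nodes, take $h_r=r\kappa$, and let $g_{qr}$ be the neighbor of $h_q$ at distance $\kappa+1$ from $h_r$. Then \eqref{eq:pattern} has probability at least $2^{-12}$. Theorem~\ref{thm:div} gives an unbounded EEC for a plant whose bound $b$ does not depend on $\kappa$.

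\textbf{\textit{Case 2 (a common deadline):}} Suppose that measurements travel $\kappa_t$ hops before the update is due, so that $S_t^i=B(i,\kappa_t)$. If $\kappa_t$ is a constant $\kappa\ge2$, the ring above satisfies \eqref{eq:pattern} with $p=1$. Thus no fixed radius, however large, guarantees stability from all initial covariances.

If instead no value of $\kappa_t$ has probability above $\alpha_0/2$, Theorem~\ref{thm:suff} applies on every graph. For example, let $\kappa_t$ be uniform on $\{K,\dots,2K-1\}$ with $K\ge2/\alpha_0$. Then $\varepsilon_K=0$, and
\[
\limsup_{t\to\infty}\E\tr(P_t-P_t^*)\le c\,\theta^K\sum_im_i .
\]
This holds even when neighbors never have the same reception set.

\textbf{\textit{Case 3 (deliberate discarding):}} The subsystems can create the randomness of Case~2 themselves. They draw a common $\kappa_t$, uniform on $\{K,\dots,2K-1\}$, and discard all measurements from beyond that distance. Let $v=\max_i|B(i,2K)|$, and let each link of length at most $2K$ be delayed with probability at most $\lambda$. Two neighbors both receive their full balls except with probability $2v\lambda$, and $\|z_S-z_U\|\le1$ in any consistent family. Therefore
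\[
\alpha\le2/K+2v\lambda,\qquad \varepsilon_K\le v\lambda .
\]
Theorem~\ref{thm:suff} applies once $K\ge4/\alpha_0$ and $\lambda\le\alpha_0/(4v)$, with $\eta\le v\lambda+\theta^K$. On graphs of bounded degree, discarding data in this way raises the tolerable delay probability from order $1/n$ to a constant.

\section{Conclusion}
Uniform stability of the one-step optimal estimator on $\cls(\G,b)$ holds when the asymmetry index is at most $\alpha_0(b)$ and fails when it exceeds $4/(b-1)$. Neither threshold depends on the network. Under independent links the index is small only if neighbors nearly always receive identical data. Under a common random radius it suffices that no radius is too likely.

We have not determined the best dependence of the threshold on $b$, or the exact stability region of an individual plant. The gains also require the global covariance and the past delay outcomes, so the size-independent bounds concern accuracy and not computational cost.

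\section{Appendix}
\subsection{The proof of Proposition~\ref{prop:index}}\label{app:index}
In a consistent family $z_S\perp z-z_S$. All $z_S$ therefore lie on the sphere with diameter $[0,z]$, and $\|z_S-z_U\|\le1$. This gives $\alpha\le p_{\ne}$.

If a collection $\mathcal U$ of sets is closed under taking supersets, then $z_S=z\,1\{S\in\mathcal U\}$ is consistent. Hence, for $i\sim j$,
\begin{equation}\label{eq:upset}
\alpha\ge\Pr(\text{exactly one of }S_t^i,S_t^j\text{ lies in }\mathcal U).
\end{equation}
Suppose that $S_t^i$ and $S_t^j$ are independent. Put $f(S)=\sum_{k\in S}2^k$, and let $m$ be a median of $f(S_t^i)$. Let $u=\Pr(f(S_t^i)>m)\le\frac12$ and $v=\Pr(f(S_t^j)>m)$. By \eqref{eq:upset},
\[
\alpha\ge u(1-v)+v(1-u)\ge\max\{u,v/2\}\ge(u+v)/3 .
\]
The collection $\{f\ge m\}$ gives the same bound for the probabilities $u',v'$ of falling below $m$. Since $f$ is injective, $\Pr(S_t^i\ne S_t^j)\le u+v+u'+v'\le6\alpha$.

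For part 2, note that $S\subseteq U$ implies $\langle z_S,z_U\rangle=\langle z_S,z\rangle=\|z_S\|^2$. If $U\subseteq S\subseteq U'$, it follows that $z_S-z_U\perp z_{U'}-z_S$. So $z_S$ lies on the sphere with diameter $[z_U,z_{U'}]$, whose squared length is $\|z_{U'}\|^2-\|z_U\|^2$. For $i\sim j$, both $B(i,r)$ and $B(j,r)$ lie between $B(i,r-1)$ and $B(i,r+1)$, where $B(i,-1)=\emptyset$. The numbers $a_r=\|z_{B(i,r)}\|^2$ are nondecreasing and belong to $[0,1]$. Thus
\[
\E\|z_{S_t^i}-z_{S_t^j}\|^2\le\pi\sum_{r\ge0}(a_{r+1}-a_{r-1})\le2\pi .
\]
Telescoping over a random amount of information is a known device in inference; see \cite{montanari}.

Finally, let $\Pr(\kappa_t=r)=\pi$ with $r$ less than the diameter. Choose $k$ and $i\sim j$ with $d(i,k)=r$ and $d(j,k)=r+1$. Then \eqref{eq:upset} with $\mathcal U=\{S:k\in S\}$ gives $\alpha\ge\pi$.

\subsection{The proofs of Lemmas~\ref{lem:rec}--\ref{lem:kal}}\label{app:lem}
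\emph{Lemma~\ref{lem:rec}.} The entries of $e_t^*$ are orthogonal to those of $x_0,y_1,\dots,y_t$. Both $\delta_t$ and $\phi_t$ are linear functions of these variables. Hence $P_t=P_t^*+\cov(\delta_t)$ and $Q_te_t^*=e_t^*$. Put $\nu_t=(I-L_t^*C_t)\omega_{t-1}-L_t^*\upsilon_t$. Then
\[
e_t^*=F_te_{t-1}^*+\nu_t,\qquad e_t^--L_t^*\phi_t=F_te_{t-1}+\nu_t .
\]
So $e_t^-=e_t^*+F_t\delta_{t-1}+L_t^*\phi_t$. Applying $Q_t$ gives \eqref{eq:rec}.

\emph{Lemma~\ref{lem:comm}.} Write $[M,Q]=MQ_t-Q_tM$. Minkowski's inequality shows that $\chi$ is a seminorm. The product and inverse rules follow from
\[
[MN,Q]=M[N,Q]+[M,Q]N,\qquad [M^{-1},Q]=-M^{-1}[M,Q]M^{-1},
\]
because $Nz$ and $M^{-1}z$ do not depend on the current reception sets. These identities are standard in the study of off-diagonal decay \cite{gk}. The direct-sum rule follows by adding squared norms.

For the last claim,
\[
([M,Q]z)^i=\sum_{j\sim i}M^{ij}(\Pi_{t,S_t^i}-\Pi_{t,S_t^j})z^j .
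\]
The projections $\Pi_{t,S}$ are determined by the earlier reception sets. The definition of $\alpha$, applied to each normalized entry of $z^j$, gives $\E_t\|(\Pi_{t,S_t^i}-\Pi_{t,S_t^j})z^j\|^2\le\alpha\|z^j\|^2$. Hence
\[
\big(\E_t\|([M,Q]z)^i\|^2\big)^{1/2}\le\sqrt\alpha\sum_j\|M^{ij}\|\,\|z^j\| .
\]
The array $(\|M^{ij}\|)$ has spectral norm at most $g$ by the Schur test. Squaring and summing over $i$ proves the claim.

\emph{Lemma~\ref{lem:kal}.} We use the classical Lyapunov function of the Kalman filter \cite{dp}. The vector $\nu_t$ is the error of a linear estimate of $\omega_{t-1}$ from $C_t\omega_{t-1}+\upsilon_t$. Therefore
\[
\cov(\nu_t)\succeq(W_{t-1}^{-1}+C_t\T V_t^{-1}C_t)^{-1}\succeq\mu I,\qquad \mu=(b+b^3)^{-1}.
\]
Since $P_t^*=F_tP_{t-1}^*F_t\T+\cov(\nu_t)\preceq bI$, we get $P_t^*\succeq\mu I$ and $F_tP_{t-1}^*F_t\T\preceq\vartheta P_t^*$ with $\vartheta=1-\mu/b$. For $t\ge2$ this says $\|(P_t^*)^{-1/2}F_t(P_{t-1}^*)^{1/2}\|^2\le\vartheta$, which is \eqref{eq:lyap}.

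It follows that $\|F_s\cdots F_{r+1}\|\le(b/\mu)^{1/2}\vartheta^{(s-r)/2}$ for $s\ge r\ge1$. The map from $(\nu_1,\dots,\nu_t)$ to $(e_1^*,\dots,e_t^*)$ thus has norm at most $c$. The $\nu_s$ are uncorrelated and $\cov(\nu_s)\preceq bI$, so the stacked filter errors have covariance at most $cI$.

By the information form of linear least squares, $J^{-1}$ is the error covariance of the best linear estimate of $(x_1,\dots,x_t)$ from $x_0,y_1,\dots,y_t$. Its last block is $P_t^*$, and it is dominated by the covariance of the stacked filter errors. Hence $J^{-1}\preceq cI$. The bound $\|J\|\le b(1+b)^2+b^3$ follows from \eqref{eq:J}.

\subsection{The proof of Theorem~\ref{thm:suff}}\label{app:suff}
\textbf{Step 1 (weights and commutators).} We conjugate by the weights, as in \cite{ct}. Let $D$ multiply every entry assigned to subsystem $i$ by $\sqrt{w_i}$, and write $\tilde z=Dz$ and $\tilde M=DMD^{-1}$. The operator $D$ commutes with $Q_t$ and with block diagonal matrices.

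For $M=A_s$ or $A_s\T$, the Schur test gives $\|\tilde M-M\|\le b\beta$, and Lemma~\ref{lem:comm} gives $\chi(\tilde M)\le2b\sqrt\alpha$. On stacked vectors the same $Q_t$ acts in every time layer, so it commutes with shifting or selecting layers. By \eqref{eq:J} and Lemma~\ref{lem:comm},
\[
\|\tilde J-J\|\le c\beta,\qquad\chi(\tilde J)\le c\sqrt\alpha .
\]
Lemma~\ref{lem:kal} gives $\|I-J/c_1\|\le1-c_1^{-2}$. For all $\beta$ below a threshold depending on $b$, we therefore have
\begin{equation}\label{eq:neu}
\|I-\tilde J/c_1\|\le\theta_1:=1-\tfrac12c_1^{-2},\qquad
\tilde J^{-1}=c_1^{-1}\sum_{k\ge0}(I-\tilde J/c_1)^k .
\end{equation}
Thus $\|\tilde J^{-1}\|\le c$, $\|\tilde J^{-1}-J^{-1}\|\le c\beta$ and $\chi(\tilde J^{-1})\le c\sqrt\alpha$. Now $P_t^*$ is a block of $J^{-1}$, and $L_t^*=P_t^*C_t\T V_t^{-1}$. With $M_t=(P_t^*)^{-1}$ we obtain
\begin{equation}\label{eq:three}
\|\tilde F_t-F_t\|\le c\beta,\qquad\chi(\tilde L_t^*)\le c\sqrt\alpha,\qquad\chi(M_t)\le c\sqrt\alpha .
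\end{equation}
The last bound uses the case $D=I$ and the inverse rule. None of the constants depends on $\beta$.

\textbf{Step 2 (the forcing term).} Since $Q_t\tilde\phi_t=0$, we have $Q_t\tilde L_t^*\tilde\phi_t=-[\tilde L_t^*,Q]\tilde\phi_t$. The vector $\tilde\phi_t$ does not depend on the current reception sets, so
\[
\E_t\|Q_t\tilde L_t^*\tilde\phi_t\|^2\le c\alpha\|\tilde\phi_t\|^2 .
\]
A second bound comes from polynomial approximation of the inverse, as in \cite{dms}. The matrix $\tilde J$ couples only subsystems within distance two. Truncating \eqref{eq:neu} at $k=\lfloor K/2\rfloor$ gives $\tilde L_t^*=L'+L''$, where $(L')^{ij}=0$ for $d(i,j)>K$, $\|L'\|\le c$ and $\|L''\|\le c\theta_1^{K/2}$. The block $(Q_tL'\tilde\phi_t)^i$ vanishes when $B(i,K)\subseteq S_t^i$, and otherwise has norm at most $\|(L'\tilde\phi_t)^i\|$. Hence
\[
\E_t\|Q_t\tilde L_t^*\tilde\phi_t\|^2\le c(\varepsilon_K+\theta_1^K)\|\tilde\phi_t\|^2 .
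\]
Moreover, $\phi_t-C_tA_{t-1}\delta_{t-1}$ is the innovation of the benchmark filter, whose covariance is at most $cI$. Put $\bar m=\sum_iw_im_i$, and let $\eta_1$ be $\eta$ with $\theta_1$ in place of $\theta$. Then
\begin{equation}\label{eq:force}
\E_t\|Q_t\tilde L_t^*\tilde\phi_t\|^2\le c\,\eta_1\big(\bar m+\|\tilde\delta_{t-1}\|^2\big).
\end{equation}

\textbf{Step 3 (the projection).} For $t\ge1$ put $|z|_t^2=\langle z,M_tz\rangle$, so that $b^{-1}\|z\|^2\le|z|_t^2\le c_1\|z\|^2$. Let $z$ be fixed given the earlier reception sets, and let $z'=z-Q_tz$. Since $\langle z',Q_tM_tz\rangle=0$,
\[
|z|_t^2=|Q_tz|_t^2+|z'|_t^2+2\langle z',[M_t,Q]z\rangle .
\]
Drop $|z'|_t^2$ and use $\|z'\|\le\|z\|$. By \eqref{eq:three},
\begin{equation}\label{eq:proj}
\E_t|Q_tz|_t^2\le|z|_t^2+2\chi(M_t)\|z\|^2\le(1+c\sqrt\alpha)\,|z|_t^2 .
\end{equation}

\textbf{Step 4 (contraction).} Multiply \eqref{eq:rec} by $D$, and put $v_t=(\E|\tilde\delta_t|_t^2)^{1/2}$. For $t\ge2$, \eqref{eq:lyap} and \eqref{eq:three} give $|\tilde F_tz|_t\le(\sqrt\vartheta+c\beta)|z|_{t-1}$. Apply \eqref{eq:proj} to $z=\tilde F_t\tilde\delta_{t-1}$, and use \eqref{eq:force} and $\eta_1\le\alpha$:
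\[
v_t\le\big[(1+c\sqrt\alpha)(\sqrt\vartheta+c\beta)+c\sqrt\alpha\big]v_{t-1}+c\sqrt{\eta_1\bar m}.
\]
Choose $\beta$ and $\alpha_0$ so that the bracket is at most $\theta_2=(1+\sqrt\vartheta)/2$. At $t=1$, \eqref{eq:rec} and \eqref{eq:force} give $v_1\le c\|Dx_0\|+c\sqrt{\eta_1\bar m}$. Therefore $v_t^2\le c\theta_2^{2t}\|Dx_0\|^2+c\eta_1\bar m$.

By Lemma~\ref{lem:rec}, the middle expression of \eqref{eq:main} equals $\E\|\tilde\delta_t\|^2$. Taking $\theta=\max\{\theta_1,\theta_2^2\}$ proves \eqref{eq:main} for $t\ge1$. The case $t=0$ follows from $\delta_0=x_0$.

\subsection{A reduction to periodic plants}\label{app:lift}
Both remaining proofs construct a plant of some period $\tau$ with $W=I$ and $V=I$. Coordinates not in use at a given time receive zero rows and columns in $A_t$ and $C_t$. The cyclic reformulation \cite{bc} turns it into the time-invariant plant
\[
x_{t+1}^{[r+1]}=A_rx_t^{[r]}+\omega_t^{[r]},\qquad y_t^{[r]}=C_rx_t^{[r]}+\upsilon_t^{[r]},\qquad r\in\mathbb Z/\tau\mathbb Z,
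\]
on the same graph. It splits into $\tau$ copies of the periodic plant, indexed by $r-t$ modulo $\tau$. Give copy $0$ the prescribed initial covariance, and give the others uncorrelated initial states of covariance $I$.

By induction, the errors and innovations of different copies lie in orthogonal subspaces of $H$. Each $\Pi_{t,S}$ therefore acts on each copy separately, and copy $0$ reproduces the errors of the periodic plant. The new blocks have norms $\max_r\|A_r^{ij}\|$. The new $A$ is nilpotent if all sufficiently long products $A_{t}\cdots A_s$ vanish. Finally, $P_t^*$ is at most the state covariance for $x_0=0$. It suffices to bound that covariance for the periodic plant started at any phase.

\subsection{The proof of Theorem~\ref{thm:nec}}\label{app:nec}
The plant will amplify the disagreement of two neighbors. Its measurements are arranged so that this disagreement is the one in the definition of $\alpha$. For that purpose we adapt the additive secret-sharing scheme of \cite{bl}.

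Let $i\sim j$ and a consistent family in $\mathbb R^\ell$, $\ell\ge2$, attain $\alpha$. Rotate the family so that $z$ is the first coordinate vector. Put $a=\frac12\sqrt{b-1}$. Then $a^2\alpha>1$, and so $a>1$. Fix $T\ge1$, and let $\sigma\to\infty$. Below, ``noise'' in a state or measurement equation is a new variable of identity covariance. The variables $\xi$ and $\psi$ also have identity covariance, and all these variables are mutually uncorrelated.

\textbf{Step 1 (the plant).} The period is $T+2$. We set $A_{T+1}=0$ and $C_0=C_{T+1}=0$. There are two kinds of state coordinates.

\emph{Registers.} At time $1\le t\le T+1$, each $l\in\{i,j\}$ holds a vector $X_t^l$ of length $\ell^{T+1-t}$. For $t\le T$, divide it into consecutive groups of $\ell$ coordinates, indexed by $q$. Let $E_t$ select the first coordinate of each group. At time $0$ the length is $\ell^T$ and $E_0=I$. Let $\Lambda=\diag(\sigma^4,\sigma^3,\dots,\sigma^3)$, of whatever size is required, so that $E_t\Lambda=\Lambda E_t$. Set
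\[
X_0^i=\Lambda\xi+\text{noise},\qquad X_0^j=\text{noise},\qquad
X_{t+1}^l=aE_t(X_t^i-X_t^j)+\text{noise}\quad(0\le t\le T).
\]

\emph{Keys.} For each $1\le t\le T$, each group $q$ and each set $S$, every $k\in S$ has a coordinate with initial value $2^t\sigma^2\psi_{t,q,S,k}+\text{noise}$. In addition, each $l\in\{i,j\}$ has a sum coordinate with initial value $2^t\sigma^2\sum_{k\in S}\psi_{t,q,S,k}+\text{noise}$. At each step these coordinates are halved and receive noise.

The keys with label $t$ are measured at time $t$ only. Each $k\in S$ measures its key directly. Each $l\in\{i,j\}$ measures its sum coordinate plus $\sigma z_S\T(\Lambda^{-1}X_t^l)_q$.

The row and column sums of $(\max_t\|A_t^{kl}\|)$ are at most $2a\le b$, and $\|C_t\|\le1+O(\sigma^{-2})\le b$. Each register transition has norm at most $2a$, and two consecutive ones have product zero. For $x_0=0$, the state covariance is therefore at most $\max\{1+4a^2,4/3\}I=bI$. By Appendix~\ref{app:lift}, the time-invariant version is nilpotent and lies in $\cls(\G,b)$. Its dimensions do not depend on $\sigma$. Also $\Sigma_0\succ0$ and $\tr\Sigma_0=\sigma^8(1+o(1))$.

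\textbf{Step 2 (the errors).} Define
\[
\rho_1=a^2,\qquad\rho_{t+1}=a^2\|z_{S_t^i}-z_{S_t^j}\|^2\rho_t ,
\]
and fix delay outcomes with $\rho_{T+1}>0$. Let $Y_t$ be $a\Lambda^{-1}E_{t-1}$ times the difference of the estimation errors of $X_{t-1}^i$ and $X_{t-1}^j$. The prediction error of each register at time $t$ is $\Lambda Y_t$ plus new noise. We show by induction that
\begin{equation}\label{eq:Y}
\cov(Y_t)\to\rho_tI,\qquad 1\le t\le T+1 .
\end{equation}
For $t=1$ we have $Y_1=a\xi+o(1)$.

Assume \eqref{eq:Y} for some $t\le T$, and omit $t$ from $Y_t$ and $\psi$. The keys with label $t$ are orthogonal to all earlier measurements, so their predictions are zero. Up to noise terms, the innovations at time $t$ are
\[
\sigma^2\psi_{q,S,k}\quad\text{at }k\in S,\qquad\qquad
\sigma z_S\T Y_q+\sigma^2\sum_{k\in S}\psi_{q,S,k}\quad\text{at }i\text{ and at }j .
\]
The noise terms are bounded combinations of finitely many orthonormal variables, all orthogonal to $Y$ and $\psi$. Let $U$ be $S_t^i$ or $S_t^j$, so that $U$ contains $i$ or $j$.

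First take $S=U$. Subtracting the keys from the masked measurement and dividing by $\sigma$ recovers $z_U\T Y_q$ up to $O(1/\sigma)$. Hence $\Pi_{t,U}(z_U\T Y_q)=z_U\T Y_q+o(1)$.

Next, the range of $\Pi_{t,U}$ is contained in the span of the following variables, over all groups $q'$:
\begin{itemize}
\item the noise variables, and the $\psi_{q',S,k}$ with $k\in U$;
\item $u\T Y_{q'}$, where $u$ runs over an orthonormal basis of $\operatorname{span}\{z_S:S\subseteq U\}$;
\item $\sum_{k\in S\setminus U}\psi_{q',S,k}+\sigma^{-1}z_S\T Y_{q'}$, for $S\not\subseteq U$.
\end{itemize}
By \eqref{eq:Y}, their Gram matrix converges to a positive diagonal matrix. By consistency, $z-z_U$ is orthogonal to every such $u$. So the inner product of $(z-z_U)\T Y_q$ with each listed variable tends to zero, and $\Pi_{t,U}\big((z-z_U)\T Y_q\big)=o(1)$.

The two estimates give $\Pi_{t,U}(z\T Y_q)=z_U\T Y_q+o(1)$. Since $E_t$ selects $z\T Y_q$, the $q$th coordinate of $Y_{t+1}$ is
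\[
a(\Pi_{t,S_t^j}-\Pi_{t,S_t^i})(z\T Y_q)+o(1)=a(z_{S_t^j}-z_{S_t^i})\T Y_q+o(1).
\]
This proves \eqref{eq:Y} for $t+1$.

\textbf{Step 3 (growth).} Nothing is measured at time $T+1$, so $\tr P_{T+1}\ge\sigma^8(\rho_{T+1}-o(1))$. There are finitely many delay outcomes up to time $T$, and the reception sets are i.i.d.\ in time. Letting $\sigma\to\infty$ gives
\[
\Gamma_b\ge\E\rho_{T+1}=a^2(a^2\alpha)^T .
\]
Since $a^2\alpha>1$ and $T$ is arbitrary, $\Gamma_b=\infty$.

\subsection{The proof of Theorem~\ref{thm:div}}\label{app:div}
Put $a=4/\sqrt p$. Subscripts of $h$ and $g$ are read modulo $3$.

\textbf{Step 1 (the plant).} Round $r\ge0$ takes place at time $2r+1$. At that time six scalar states are in use:
\[
s,u\ \text{at }h_r;\qquad z\ \text{at }h_{r+1},\ \ z'\ \text{at }g_{r+1,r};\qquad
\zeta\ \text{at }h_{r+2},\ \ \zeta'\ \text{at }g_{r+2,r}.
\]
Only $s$ is measured. The transition to time $2r+2$ forms
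\[
s\leftarrow az',\quad u\leftarrow a(z'-z)\ \ \text{at }h_{r+1};\qquad
z\leftarrow a(\zeta'-\zeta)\ \ \text{at }h_{r+2};\qquad
\zeta\leftarrow au\ \ \text{at }h_r .
\]
Nothing is measured at even times. The transition from an even time keeps these four states, and copies $z,\zeta$ into the states $z',\zeta'$ of the next round. Every equation includes unit noise.

The plant has period $6$ and couples only neighbors. The map of one round has zero cube, and every product of consecutive transitions has norm at most an absolute constant times $a^2$. For $x_0=0$, the state covariance is thus at most an absolute constant times $a^4$. Appendix~\ref{app:lift} gives a nilpotent time-invariant plant in $\cls(\G,c_0p^{-2})$ with the stated dimensions.

Take unit vectors $\xi_0,\xi_1\in H$ with $\langle\xi_0,\xi_1\rangle=1/\sqrt2$. At time $0$ let $s=\zeta=\sigma\xi_0$ and $u=z=\sigma\xi_1$, with $\sigma$ large. Add uncorrelated unit noise to every coordinate, so that $\Sigma_0\succ0$.

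\textbf{Step 2 (the errors).} Suppose that \eqref{eq:pattern} holds in every round. Let $s_r,u_r,z_r,\zeta_r$ be the prediction errors in round $r$. Let $\varphi_r$ be the innovation of the measurement of $s$, and $\Pi_r$ the projection onto its span. All other innovations are pure noise and have no effect. Below, $O(1)$ denotes a quantity whose norm is bounded in terms of $a$ alone.

The prediction errors of $z'$ and $\zeta'$ are $z_r+O(1)$ and $\zeta_r+O(1)$. By \eqref{eq:pattern}, the update applies $I-\Pi_r$ to $u_r,z_r,\zeta_r$ and leaves the primed errors unchanged. Therefore
\begin{equation}\label{eq:loop}
\begin{aligned}
\varphi_{r+1}&=az_r+O(1),& u_{r+1}&=a\Pi_rz_r+O(1),\\
z_{r+1}&=a\Pi_r\zeta_r+O(1),\qquad& \zeta_{r+1}&=a(I-\Pi_r)u_r+O(1).
\end{aligned}
\end{equation}
For $r\ge1$ put $\bar z_r=a\Pi_{r-1}\zeta_{r-1}$, which lies in the range of $\Pi_{r-1}$. Then
\begin{align}
\varphi_{r+1}&=a\bar z_r+O(1),&&r\ge1,\label{eq:dir}\\
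\bar z_{r+1}&=a^3\Pi_r(I-\Pi_{r-1})\Pi_{r-2}\Pi_{r-3}\,\bar z_{r-2}+O(1),&&r\ge3.\label{eq:amp}
\end{align}

\textbf{Step 3 (growth).} Let $\Pi_r^\circ$ be the projection onto $\xi_{r\bmod2}$. We claim that, for large $\sigma$,
\begin{equation}\label{eq:ind}
\|\Pi_k-\Pi_k^\circ\|\le0.01\quad(k\ge0),\qquad\|\bar z_k\|\ge\sigma(a/2)^k\quad(k\ge1).
\end{equation}
As $\sigma\to\infty$, \eqref{eq:loop} gives $\Pi_k\to\Pi_k^\circ$ for $k\le3$. It also shows that $\|\bar z_k\|/\sigma$ tends to $a$, $a^2/2$ and $a^3/\sqrt8$ for $k=1,2,3$. So \eqref{eq:ind} holds for $k\le3$.

Assume \eqref{eq:ind} for $k\le r$, where $r\ge3$. For any $x\in H$,
\[
\|\Pi_r^\circ(I-\Pi_{r-1}^\circ)\Pi_{r-2}^\circ\Pi_{r-3}^\circ x\|=\|\Pi_{r-3}^\circ x\|/\sqrt8 .
\]
For $x=\bar z_{r-2}$ we have $\|\Pi_{r-3}^\circ x\|\ge0.99\|x\|$. Replacing the four projections by the actual ones changes the product by at most $0.04$ in norm. Since $0.99/\sqrt8-0.04>1/4$, \eqref{eq:amp} gives
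\[
\|\bar z_{r+1}\|\ge\tfrac14a^3\|\bar z_{r-2}\|-O(1)\ge(a/2)^3\|\bar z_{r-2}\|\ge\sigma(a/2)^{r+1}.
\]
Next, \eqref{eq:dir} and $a\ge4$ imply, for $1\le k\le r$,
\[
\|\Pi_{k+1}-\Pi_{k-1}\|\le O(1)/\|\bar z_k\|\le O(1)\,\sigma^{-1}2^{-k}.
\]
Summing over every second $k$ shows that $\Pi_{r+1}$ is within $O(1)/\sigma$ of $\Pi_{(r+1)\bmod2}$. It is therefore within $0.01$ of $\Pi_{r+1}^\circ$. The required size of $\sigma$ does not depend on $r$, so \eqref{eq:ind} follows.

At time $2r$, the error of the state $z$ is $\bar z_r+O(1)$. It depends only on the reception sets in rounds $0,\dots,r-1$, and \eqref{eq:pattern} holds in all of these with probability at least $p^r$. Since $p(a/2)^2=4$, for large $\sigma$ we conclude that
\[
\E\tr P_{2r}\ge p^r\big(\sigma(a/2)^r-O(1)\big)^2\ge4^r,\qquad r\ge1 .
\]

\end{document}
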